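\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Kf}{K_{\mathrm{flow}}}
\newcommand{\Km}{K_{\mathrm{mass}}}

\begin{document}

\begin{frontmatter}

\title{Exact control of a stochastic flow with interaction on the torus: one moving actuator and its least energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stochastic differential equation with interaction on the $d$-dimensional torus, driven by a Brownian sheet, with coefficients that are smooth in space and Lipschitz in the mass distribution. The control is a single real process, common to all particles. It multiplies a fixed Lipschitz profile, with Fourier coefficients of exact power order, whose position and direction follow a prescribed schedule. We construct a space-filling schedule for which every noise-measurable smooth diffeomorphism isotopic to the identity is almost surely the terminal value of the flow, under an adapted and almost surely integrable control. In particular, any smooth positive density can be carried exactly onto any other, along the optimal Monge map. For a deterministic target diffeomorphism we find the least almost sure logarithmic growth rate of the energy, which is a squared Hilbert--Schmidt norm of the noise. We also find the infimum of this rate when only the image of the mass is prescribed, provided that it has a smooth positive density or finite support. If the noise has infinite rank at the target measure, finitely many smooth actuators at rest cannot reach it with controls in $L^p$ for any $p>1$.
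\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper concerns the transport of mass by a stochastic flow with interaction in the sense of A.A. Dorogovtsev \cite{Dor03,Dor23}. The particles move on the torus $\T^d=\R^d/\mathbb{Z}^d$ during the time interval $[0,1]$, according to the controlled equation
\begin{equation}\label{sde}
\left\{\begin{array}{l}
dX(u,t)=b(X(u,t),\mu_t)\,dt+\alpha_t f(t,X(u,t))\,dt\\[2pt]
\qquad\qquad\quad+\int_{\R^d}\sigma(X(u,t),\mu_t,r)\,W(dt,dr),\\[2pt]
X(u,0)=u,\\[2pt]
\mu_t=\mu_0\circ X(\cdot,t)^{-1}.
\end{array}\right.
\end{equation}
The noise $W$ is a Wiener sheet, and $\mu_t$ is the random distribution of mass. The control $\alpha$ is adapted to the noise, and all particles receive the same value $\alpha_t$.

Dorogovtsev, Han, Hlyniana and Li \cite{DHHL} proved a maximum principle for equations of this kind on $\R^d$ with a finite-dimensional common control. Their motivation is the Monge--Kantorovich problem of carrying $\mu_0$ to a given measure $\nu$. Since $\mu_1$ is random, they replace the constraint of that problem by the expected distance from $\mu_1$ to $\nu$. We ask whether the constraint itself,
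\begin{equation}\label{goal}
\mu_1=\nu\quad\text{almost surely},
\end{equation}
can be met, and at what cost.

If all the mass sits at one heavy point and its drift can be chosen freely, the Brownian bridge gives the answer. The target is reached, and the energy spent up to time $t$ grows like $\log\frac1{1-t}$. A continuous mass distribution is different. Infinitely many independent Brownian motions keep deforming it up to the last moment, and a finite-dimensional control has to undo all of these deformations without seeing the future.

We show that one real control is enough. The field in \eqref{sde} is a moving actuator,
\begin{equation}\label{act}
f(t,x)=G(x-\gamma(t))\,e(t).
\end{equation}
Its position $\gamma:[0,1)\to\T^d$ is a continuous path and its direction $e(t)$ is a coordinate vector. Both are deterministic, are constructed in Section \ref{sec_act}, and depend only on $d$. The profile $G$ is any Lipschitz function whose Fourier coefficients are of exact power order, for example the periodization of $e^{-|x|}$. The coefficients $b$ and $\sigma$ are smooth in $x$ and Lipschitz in $\mu$. No smallness or nondegeneracy is assumed, and the noise is not controlled. There are three results.

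The first is exact controllability of the whole flow (Theorem \ref{thm_exact}). Let $\Phi$ be any random smooth diffeomorphism that is isotopic to the identity and measurable with respect to the noise. Then there is an adapted control with $\int_0^1|\alpha_t|dt<\infty$ and
\[
X(u,1)=\Phi(u)\quad\text{for all }u
\]
almost surely. In particular, \eqref{goal} is solvable for any two smooth positive densities, and every particle can be sent to the place assigned to it by the optimal Monge map.

The second is the exact price (Theorem \ref{thm_energy}). We measure it by the rate
\begin{equation}\label{rate}
\mathcal{E}(\alpha)=\limsup_{t\uparrow1}\frac{1}{\log\frac1{1-t}}\int_0^t\alpha_r^2\,dr .
\end{equation}
Let $\sigma_k$ be the components of $\sigma$ in an orthonormal basis. For smooth positive densities, the infimum of $\E\,\mathcal{E}(\alpha)$ under the constraint \eqref{goal} equals
\[
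\Km(\nu)=\sum_k\min\Big\{d\,\|\psi\|_{L^2}^2:\ \dv\big((G*\psi-\sigma_k(\cdot,\nu))\,\nu\big)=0\Big\},
\]
and both the upper and the lower bound hold almost surely. For a deterministic target diffeomorphism and an arbitrary $\mu_0$ there is a similar constant, and it is attained. The controls giving these upper bounds belong almost surely to $L^p(0,1)$ for every $p<2$.

The third result concerns other ways of acting on the drift (Theorems \ref{thm_any} and \ref{thm_rest}). Unless every field $\sigma_k(\cdot,\nu)$ preserves $\nu$, finite energy is impossible even if each particle has its own control. If the noise has infinite rank at $\nu$, finitely many smooth actuators at rest fail for every $p>1$.

All integrability statements in this paper are almost sure, and we claim no moment bounds for the controls. The path $\gamma$ is very irregular, and it fills the torus in every interval $[t,1)$.

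Let us compare these results with earlier work. Without noise, exact controllability of diffeomorphisms and densities is known for controls that depend on the position of the particle \cite{AC,CV,DMR,Rag}. For finitely many controls depending on time only, the works \cite{AS,RZ,AK,JC,BP} establish approximate controllability of continual ensembles. In the stochastic theory, reaching arbitrary random targets with square integrable controls requires a control in the diffusion term; see \cite{Peng}, and \cite{Lu} for linear transport equations. L\"u, Yong and Zhang \cite{LYZ} showed that an It\^o integral can be represented by a drift that is only integrable in time. This is the antecedent of our treatment of random targets, but their drift is free in every direction of the state space. The passage from samplewise to adapted controls is studied in \cite{LW}. Optimal transport with a stochastic terminal constraint was introduced by Bertucci \cite{Ber,Ber2}, with the entire velocity field as the control. In \eqref{sde} the state and the noise are infinite-dimensional, the conclusion is exact, and the control is scalar.

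The main difficulty is a conflict of regularities. Every smooth field is a superposition of translates of $G$ because $G$ is not smooth. But then one expects the actuator, acting together with the noise, to create errors as rough as $G$, and it is not clear how to remove them. We choose $\gamma$ so that the flow of the actuator is infinitely differentiable at every moment, although its velocity is not. The noise remains smooth when seen from this flow, and the errors can be removed by a Brownian bridge feedback.

Several ingredients are borrowed. A rapidly oscillating actuator was used to imitate a distributed one for the heat equation in \cite{CZ}. The regularization of differential equations by paths with smooth occupation densities comes from \cite{CG,HP}. The truncation of high frequencies in our feedback follows the Nash--Moser method \cite{Ham}.

The paper is arranged as follows. Section \ref{sec_prel} fixes the notation and assumptions. In Section \ref{sec_act} we construct the actuator and show that it imitates any smooth velocity field. Exact controllability is proved in Section \ref{sec_exact}, and the least energy is found in Section \ref{sec_energy}. Section \ref{sec_other} treats other controls in the drift. In Section \ref{sec_ex} we compute the constants for a noise of convolution type.

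\section{Brownian Sheet and Standing Assumptions}\label{sec_prel}

Functions on $\T^d$ are identified with periodic functions on $\R^d$. Trajectories are lifted to $\R^d$, while mass distributions are probability measures on $\T^d$, with the Wasserstein distance $W_2$. Expanding the sheet in an orthonormal basis in the variable $r$, as in \cite{Dor23,DHHL}, we write
\[
\int_{\R^d}\sigma(x,\mu,r)\,W(dt,dr)=\sum_{k\ge1}\sigma_k(x,\mu)\,dw_k(t),
\]
where $w_k$ are independent Wiener processes. Their completed filtration is $(\F_t)$. We regard $\sigma=(\sigma_k)$ as a function with values in $\ell^2(\R^d)$.

For a periodic function $g$ with values in a Hilbert space, put
\[
|g|_m=\sum_{j\le m}\sup_x|D^jg(x)|,\qquad \|g\|_m^2=\sum_{\xi\in\mathbb{Z}^d}\langle\xi\rangle^{2m}|\hat g(\xi)|^2,
\]
where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. These are the norms of $C^m$ and of the Sobolev space $H^m$. The sum of $|g|_0$ and the Lipschitz constant is denoted by $|g|_{\Lip}$. The following assumptions are in force throughout.

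\begin{itemize}
\item[(A)] For every $m$, the norms $|b(\cdot,\mu)|_m$ and $|\sigma(\cdot,\mu)|_m$ are bounded uniformly in $\mu$, and
\[
|b(\cdot,\mu)-b(\cdot,\mu')|_0+|\sigma(\cdot,\mu)-\sigma(\cdot,\mu')|_0\le CW_2(\mu,\mu').
\]
\item[(G)] The function $G:\T^d\to\R$ is Lipschitz, and for some $s,c,C>0$,
\[
c\langle\xi\rangle^{-s}\le|\hat G(\xi)|\le C\langle\xi\rangle^{-s},\qquad \xi\in\mathbb{Z}^d.
\]
\end{itemize}

The Green function of $(1-\Delta)^j$ satisfies (G) when $2j>d+1$, so $G$ may have any finite number of continuous derivatives. Let $\mathcal H$ be the Hilbert space of vector fields $v=G*\psi$, $\psi\in L^2(\T^d;\R^d)$, with the norm
\[
\|v\|_G^2=d\,\|\psi\|_{L^2}^2 .
\]
By (G), this is $H^s$ with an equivalent norm. We fix an integer $m_0>s+d$. Then
\begin{equation}\label{deconv}
|v|_0\le C\|v\|_G\le C'\|v\|_{m_0},\qquad |\psi|_j\le C_j|v|_{j+m_0}.
\end{equation}

\begin{definition}
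A control is admissible if it is progressively measurable and $\int_0^1|\alpha_t|dt<\infty$ almost surely.
\end{definition}

For such a control, \eqref{sde} is an equation in $L^2(\mu_0;\R^d)$ whose Lipschitz constants are integrable in time, so it has a unique solution. Once $\mu_t$ is known, the solution extends to all $u$ and has a version continuous in $(u,t)$ \cite[Theorem 4.5.1]{Kun}. We write $X_t=X(\cdot,t)$.

Consider the smooth diffeomorphisms $\Phi$ of $\R^d$ for which $\Phi-\id$ is periodic. They form a topological group, which is an open subset of $\id+C^\infty(\T^d;\R^d)$. Let $\D$ be its identity component. The elements of $\D$ are exactly the lifts of the diffeomorphisms of $\T^d$ isotopic to the identity, and each of them is joined to $\id$ by a polygonal path in $\D$.

We use the following standard estimates; see \cite{Ham} and \cite[Chapter 13, \S3]{Tay} for the underlying interpolation, product and composition inequalities. First,
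\begin{equation}\label{interp}
|g|_j\le C|g|_0^{1-j/m}|g|_m^{j/m},\qquad 0\le j\le m.
\end{equation}
Second, if $\Theta_\tau$, $\tau\in[0,1]$, is the flow of smooth fields $v_\tau$ with $|v_\tau|_1\le A$, then
\begin{equation}\label{tame}
|\Theta_\tau-\id|_m\le C(m,A)\sup_{\tau}|v_\tau|_m .
\end{equation}
If $v$ does not depend on $\tau$ and $|v|_{m+1}\le1$, then also
\begin{equation}\label{euler}
|\Theta_1-\id-v|_m\le C|v|_{m+1}^2 .
\end{equation}
Third, if $m\ge m_0$ and $\|Z-\id\|_m,\|Z'-\id\|_m\le B$, then, with $C=C(m,B)$,
\begin{equation}\label{moser}
\begin{gathered}
\|g\circ Z\|_m\le C|g|_m,\\
\|g\circ Z-g\circ Z'\|_m\le C\big(|g|_{m+1}|Z-Z'|_0+|g|_1\|Z-Z'\|_m\big).
\end{gathered}
\end{equation}
The last inequality is the product estimate applied to the two factors $Z-Z'$ and $\int_0^1Dg(Z'+\theta(Z-Z'))d\theta$.

\section{Moving Actuator}\label{sec_act}

We begin with a loop whose occupation densities are smooth.

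\begin{lemma}\label{lem_loop}
There is a continuous loop $\Gamma:[0,1]\to\T^d$ with the following property. For every $t$, the image under $\Gamma$ of the Lebesgue measure on $[0,t]$ has a smooth density $L_t$, with $L_1\equiv1$ and $\sup_t|L_t|_m<\infty$ for every $m$.
\end{lemma}

\begin{proof}
Let $\eta:\R\to[0,1]^d$ be a continuous $1$-periodic map that sends the Lebesgue measure on $[0,1]$ to the Lebesgue measure on the cube. One may run the Hilbert curve forward and then backward. Write $\mathbf e(x)=e^{-2\pi ix}$ and
\[
\vartheta(\xi)=\int_{[0,1]^d}\mathbf e(\xi\cdot y)dy,\qquad p_n(\xi)=\prod_{j>n}\vartheta(2^{-j}\xi),\quad n\ge-1.
\]
We have $|\vartheta(\xi)|\le\min(1,C/|\xi|)$ and $|\vartheta(\xi)-1|\le C|\xi|$. Hence each $p_n$ decays faster than any power of $|\xi|$, and $p_n(\xi)\to1$ as $n\to\infty$. Also $p_{-1}(\xi)=0$ for $\xi\in\mathbb{Z}^d\setminus\{0\}$.

For positive integers $N_j$ to be chosen, put $\Gamma_{-1}=0$ and
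\[
\Gamma_n(t)=\sum_{j=0}^n2^{-j}\eta(N_jt),\qquad a_n(\xi,t)=p_n(\xi)\int_0^t\mathbf e(\xi\cdot\Gamma_n(r))dr .
\]
Then
\[
a_n-a_{n-1}=p_n(\xi)\int_0^t\mathbf e(\xi\cdot\Gamma_{n-1}(r))\big[\mathbf e(2^{-n}\xi\cdot\eta(N_nr))-\vartheta(2^{-n}\xi)\big]dr .
\]
The bracket has period $1/N_n$ and mean zero. So the integral is bounded by $2$ and, for fixed $\xi$, tends to zero as $N_n\to\infty$, uniformly in $t\in[0,1]$. Since $p_n$ decays rapidly, for a given $\delta>0$ we can choose the $N_n$ successively so that
\[
|a_n(\xi,t)-a_{n-1}(\xi,t)|\le\delta\,2^{-n}\langle\xi\rangle^{-n-d-1},\qquad \xi\in\mathbb{Z}^d,\ t\in[0,1].
\]

Let $\tilde\Gamma$ be the uniform limit of $\Gamma_n$, taken modulo $\mathbb{Z}^d$. For $\xi\ne0$, the Fourier coefficient of its occupation measure up to time $t$ is $\sum_{n\ge0}(a_n-a_{n-1})$. For any $j$, the terms with $n<j$ are bounded by $2|p_n(\xi)|$, and the sum of the others is bounded by $2\delta\langle\xi\rangle^{-j}$. Thus the occupation measures have densities $\tilde L_t$ that are bounded in every $C^m$. If $\delta$ is small, then $\tilde L_1\ge1/2$.

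Finally, let $\tau(t)=\int_0^t\tilde L_1(\tilde\Gamma(r))^{-1}dr$. Then $\tau(1)=1$, and the loop $\Gamma=\tilde\Gamma\circ\tau^{-1}$ has the occupation densities $L_{\tau(t)}=\tilde L_t/\tilde L_1$.
\end{proof}

\begin{definition}\label{def_act}
For $n\ge1$, let
\[
t_n=1-\frac1n,\qquad I_n=[t_n,t_{n+1}],\qquad \Delta_n=\frac1{n(n+1)} .
\]
Divide $I_n$ into $2^n$ equal intervals, called cycles, and each cycle into $d$ equal parts. On the $i$-th part, $e(t)$ is the $i$-th coordinate vector $e_i$, and $\gamma$ is the loop $\Gamma$ with linearly rescaled time. The field $f$ is given by \eqref{act}.
\end{definition}

The next lemma says that the smoothness of a flow is governed by the time integral of its velocity.

\begin{lemma}\label{lem_smooth}
Let $g_t$, $t\in[0,1]$, be a measurable family of vector fields on $\T^d$. Suppose that $|g_t|_{\Lip}\le A$ and $|\int_0^tg_rdr|_m\le B_m<\infty$ for all $t$ and $m$. Then its flow $\Psi_t$ is a continuous path in $\D$, and
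\[
|\Psi_t^{\pm1}-\id|_m\le C(m,A)(1+B_{4m}).
\]
\end{lemma}

\begin{proof}
Suppose that $|g'_t|_{\Lip}\le A$, and that $g$ and $g'$ have the same integral over every interval of the uniform partition with step $h$. We claim that their flows satisfy
\begin{equation}\label{compare}
\sup_t|\Psi_t-\Psi'_t|_0\le C(A)h .
\end{equation}
Indeed, a trajectory $x_r$ of $g$ moves by at most $Ah$ during one interval. So the integral of $(g_r-g'_r)(x_r)$ is at most $2A^2h^2$ over a complete interval, and at most $2Ah$ over an incomplete one. Gronwall's inequality gives \eqref{compare}.

Let $g^j$ be obtained by averaging $g$ over the dyadic intervals of length $2^{-j}$, and let $\Psi^j$ be its flow. These fields are smooth, with $|g_t^j|_1\le A$ and $|g_t^j|_{4m}\le2^{j+1}B_{4m}$. By \eqref{compare} and \eqref{tame},
\[
|\Psi_t^j-\Psi_t|_0\le C2^{-j},\qquad |\Psi_t^j-\id|_{4m}\le C2^jB_{4m}.
\]
By \eqref{interp}, $|\Psi_t^{j+1}-\Psi_t^j|_m\le C2^{-j/2}B_{4m}^{1/4}$. Hence $\Psi^j_t\to\Psi_t$ in every $C^m$, uniformly in $t$, and the bound for $\Psi_t$ follows. The map $\Psi_t$ is smooth and bi-Lipschitz, so it is a diffeomorphism. Its inverse is generated by the fields $-g_{t-r}$, $r\in[0,t]$, to which the same argument applies.
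\end{proof}

Now the actuator can imitate any smooth velocity field, in every $C^m$ norm and at all intermediate times.

\begin{lemma}\label{lem_imit}
Let $v_\tau$, $\tau\in[0,1]$, be a measurable family of vector fields with $V_j=\sup_\tau|v_\tau|_j<\infty$ for all $j$, and let $\Theta_\tau$ be its flow. For every $n$ there is a bounded piecewise continuous control $\alpha=\alpha^n[v]$ on $I_n$ such that
\begin{equation}\label{cost}
\int_{I_n}\alpha_t^2dt\le\Delta_n^{-1}\sup_\tau\|v_\tau\|_G^2,
\end{equation}
with equality if $v$ does not depend on $\tau$. The flow $\Psi_t$ of $\alpha_tf(t,\cdot)$ with $\Psi_{t_n}=\id$ is a continuous path in $\D$. For $t=t_n+\tau\Delta_n$ it satisfies
\begin{equation}\label{imit}
|\Psi_t^{\pm1}-\id|_m+2^{n/2}|\Psi_t-\Theta_\tau|_m\le C(m,V_{m_0})(1+V_{8m+m_0}).
\end{equation}
\end{lemma}

\begin{proof}
On each cycle, let $\bar v$ be the mean of $v_\tau$ over this cycle. Solve $G*\psi=\bar v$ and set
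\[
\alpha_t=d\,\Delta_n^{-1}\,\psi(\gamma(t))\cdot e(t).
\]
Since $L_1\equiv1$, the mean of $\alpha^2$ over the cycle is $\Delta_n^{-2}d\|\psi\|^2_{L^2}=\Delta_n^{-2}\|\bar v\|_G^2$. This proves \eqref{cost}.

In the time $\tau$, the velocity is $g_\tau=\Delta_n\alpha_tf(t,\cdot)$. Its integral over the initial fraction $\theta$ of the $i$-th part of a cycle equals
\[
2^{-n}\,G*(\psi_iL_\theta)\,e_i .
\]
In particular, $g$ and $v$ have the same integral over each cycle. By \eqref{deconv} and Lemma \ref{lem_loop}, we have $|g_\tau|_{\Lip}\le CV_{m_0}$ and $|\int_0^\tau g_rdr|_j\le C_jV_{j+m_0}$. Lemma \ref{lem_smooth} and \eqref{tame} now bound the $C^{2m}$ norms of $\Psi_t^{\pm1}-\id$ and $\Theta_\tau-\id$ by the right side of \eqref{imit}. By \eqref{compare}, $|\Psi_t-\Theta_\tau|_0\le C2^{-n}$. It remains to apply \eqref{interp}.
\end{proof}

\section{Exact Controllability}\label{sec_exact}

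We write $X^n=X_{t_n}$, and $\Prob_n$ for the conditional probability given $\F_{t_n}$. All controls that we construct have the form $\alpha^n[v]$ on $I_n$, with an $\F_{t_n}$-measurable field $v$. The first lemma separates the effect of such a control from the effect of the noise.

\begin{lemma}\label{lem_block}
Let $X^n\in\D$, and let the control on $I_n$ be $\alpha^n[v]$, where $v$ is $\F_{t_n}$-measurable. Then $X_t=\Psi_t\circ Z_t$ on $I_n$, where $Z_t$ is a continuous path in $\D$ with $Z_{t_n}=X^n$ and
\begin{equation}\label{Zeq}
dZ_t=\tilde b_t(Z_t)\,dt+\sum_k\tilde\sigma_{k,t}(Z_t)\,dw_k(t).
\end{equation}
Here, with $\chi_t=\Psi_t^{-1}$ and with $b,\sigma$ evaluated at $\mu_t$,
\[
\tilde\sigma_{k,t}=(D\chi_t\,\sigma_k)\circ\Psi_t,\qquad
\tilde b_t=\Big(D\chi_t\,b+\frac12\sum_kD^2\chi_t(\sigma_k,\sigma_k)\Big)\circ\Psi_t .
\]
Let $m\ge m_0$ and $0<\delta\le1$. If $\|X^n-\id\|_m\le B$ and $\sup_t|\Psi_t^{\pm1}-\id|_{m+2}\le B$, then
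\begin{equation}\label{block}
\Prob_n\Big(\sup_{t\in I_n}\|Z_t-X^n\|_m\ge\delta\Big)\le C(m,B)\,\delta^{-2}n^{-2}.
\end{equation}
If the control vanishes on $[t_n,1]$, then $X_t$ is a continuous path in $\D$ on this closed interval, and
\begin{equation}\label{free}
\Prob_n\Big(\sup_{t_n\le t\le1}\|X_t-X^n\|_m\ge\delta\Big)\le C(m,B)\,\delta^{-2}n^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
On each part of a cycle the field $\alpha_tf(t,x)$ is jointly continuous. By Lemma \ref{lem_imit}, the $\F_{t_n}$-measurable function $\chi_t(x)$ is therefore of class $C^{1,2}$ there, and $\partial_t\chi_t+D\chi_t\,\alpha_tf=0$. It\^o's formula for $Z_t(u)=\chi_t(X(u,t))$ gives \eqref{Zeq}.

The coefficients of \eqref{Zeq} are adapted, and all their spatial derivatives are almost surely bounded. Such an equation generates a flow of smooth diffeomorphisms, continuous in time in every $C^m$ \cite[Theorem 4.6.5]{Kun}. Hence $Z_t$ is a continuous path in $\D$.

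Point evaluations are continuous on $H^m$, so \eqref{Zeq} also holds in this space. As long as $\|Z_t-X^n\|_m\le1$, the $H^m$ norms of $\tilde b_t(Z_t)$ and $\tilde\sigma_t(Z_t)$ are at most $C(m,B)$ by \eqref{moser}. Stopping when this distance reaches $1$ and using Doob's inequality, we get \eqref{block}. For the zero control the same argument applies on $[t_n,1]$ with $\Psi_t=\id$.
\end{proof}

By induction, under our controls $X_t\in\D$ for all $t<1$. Next we aim at a given diffeomorphism during a single interval $I_n$. We call the control of the following lemma a \emph{shot} at $\Phi$.

\begin{lemma}\label{lem_shot}
Let $\Phi\in\D$ and $m\ge m_0$. There are a Borel rule $X\mapsto v[X]$ and a locally bounded Borel function $\Lambda_\Phi$ on $\D$ such that, for every $n$, the control $\alpha^n[v[X^n]]$ gives
\begin{equation}\label{shot}
\Prob_n\big(\|X^{n+1}-\Phi\|_m>n^{-3/4}\big)\le\Lambda_\Phi(X^n)\,n^{-1/2}.
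\end{equation}
Moreover, if $\varepsilon=|\Phi\circ(X^n)^{-1}-\id|_{m_0}<1/2$, then $\int_{I_n}|\alpha_t|dt\le C\varepsilon$, where $C$ does not depend on $\Phi$ or $n$.
\end{lemma}

\begin{proof}
Fix a dense sequence $R_0=\id,R_1,R_2,\dots$ in $\D$. For each $i$ fix a polygonal path in $\D$ from $\id$ to $R_i$, constant for $i=0$. Given $X$, put $R=\Phi\circ X^{-1}$ and take the least $i$ with $|R\circ R_i^{-1}-\id|_1<1/2$. Follow the fixed path to $R_i$ during $[0,1/2]$, and the segment from $R_i$ to $R$ during $[1/2,1]$. Let $v[X]$ be the velocity field of this path, so that $\Theta_1=R$. The index $i$ is a locally bounded Borel function of $X$, and hence so is each norm $V_j$ of $v[X]$.

We have
\[
X^{n+1}-\Phi=(\Psi_{t_{n+1}}-R)\circ Z_{t_{n+1}}+\big(R\circ Z_{t_{n+1}}-R\circ X^n\big).
\]
If $\|Z_{t_{n+1}}-X^n\|_m\le1$, then by \eqref{imit} and \eqref{moser} the $H^m$ norm of this expression is at most $C(2^{-n/2}+\|Z_{t_{n+1}}-X^n\|_m)$. This constant and the constant in \eqref{block} are bounded in terms of $\|X^n-\id\|_m$ and finitely many $V_j$. So \eqref{shot} follows from \eqref{block}.

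If $\varepsilon<1/2$, then $i=0$ and $V_{m_0}\le C\varepsilon$. By \eqref{cost} and the Cauchy--Schwarz inequality, $\int_{I_n}|\alpha_t|dt\le\sup_\tau\|v_\tau\|_G\le C\varepsilon$.
\end{proof}

Under the zero control, $X^n$ converges in $\D$, so the sequence $\Lambda_\Phi(X^n)$ is bounded. Consequently, if we wait with the zero control, then almost surely we reach an index $n$, as large as we wish, with
\begin{equation}\label{ready}
\Lambda_\Phi(X^n)\le n^{1/4}.
\end{equation}
A shot made at such an index misses by more than $n^{-3/4}$ with conditional probability at most $n^{-1/4}$.

\begin{theorem}\label{thm_exact}
Assume {\rm(A)} and {\rm(G)}, and let $f$ be the actuator of Definition \ref{def_act}. Let $\mu_0$ be any probability measure on $\T^d$, and let $\Phi$ be any $\F_1$-measurable random element of $\D$. Then there is an admissible real control such that, almost surely, the solution of \eqref{sde} satisfies $X(u,1)=\Phi(u)$ for all $u$.
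\end{theorem}

\begin{proof}
Take $m=m_0+d$, so that $H^m\subset C^{m_0}$. The $\sigma$-fields $\F_{t_n}$ generate $\F_1$, and $\D$ is separable. Hence there are integers $k_j$ and $\F_{t_{k_j}}$-measurable random elements $\Phi_j$ of $\D$, each with finitely many values, such that
\[
\Prob(\|\Phi_j-\Phi\|_m>2^{-j})\le2^{-j}.
\]
Increase $k_j$ so that $k_j\ge16^j$ and the right side of \eqref{free} is at most $2^{-j}$ whenever $n\ge k_j$, $\delta=2^{-j}$ and $\|X^n-\Phi_j\|_m\le1$.

Let $n_0=0$. Let $n_j$ be the first $n>\max(n_{j-1},k_j)$ for which \eqref{ready} holds with the target $\Phi_j$. Shoot at $\Phi_j$ on $I_{n_j}$, and use the zero control on all other intervals. The $n_j$ are almost surely finite stopping times for $(\F_{t_n})$. By \eqref{shot} and \eqref{free},
\[
\Prob\big(\|X^{n_{j+1}}-\Phi_j\|_m>2^{1-j}\big)\le2^{1-j}.
\]
By the Borel--Cantelli lemma, $|X^{n_j}-\Phi|_{m_0}+|\Phi_j-\Phi|_{m_0}=O(2^{-j})$ almost surely. Since $\Phi$ is a diffeomorphism, the maps $(X^{n_j})^{-1}-\id$ are bounded in $C^{m_0}$. Therefore
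\[
|\Phi_j\circ(X^{n_j})^{-1}-\id|_{m_0}=|(\Phi_j-X^{n_j})\circ(X^{n_j})^{-1}|_{m_0}=O(2^{-j}).
\]
The last assertion of Lemma \ref{lem_shot} shows that the control is admissible. Thus $X(u,t)$ is continuous up to $t=1$, and $X_1=\lim_jX^{n_j}=\Phi$.
\end{proof}

\begin{remark}\label{rem_monge}
Let $\mu_0$ and $\nu$ have smooth positive densities. The optimal map for the quadratic cost has the form $\id+\nabla\varphi$, where $\varphi$ is smooth and periodic and $I+D^2\varphi>0$ \cite{CE}. The segment from $\id$ to this map consists of diffeomorphisms, so the map belongs to $\D$. Theorem \ref{thm_exact} therefore solves \eqref{goal} with $X_1$ equal to the optimal Monge map.
\end{remark}

\begin{remark}
The theorem fails for every infinitely smooth profile, whatever the path. Indeed, let $b=\sigma=0$. The maps reached with $\int_0^1|\alpha_t|dt\le j$ are then bounded in every $C^m$, so they form a relatively compact set. By Baire's theorem these sets do not cover $\D$. This is the obstruction of Ball, Marsden and Slemrod \cite{BMS}.
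\end{remark}

\section{Least Energy of Exact Transport}\label{sec_energy}

From now on the target is deterministic. For a probability measure $\nu$, let
\[
\mathcal N_\nu=\Big\{z\in\mathcal H:\ \int z\cdot\nabla\phi\,d\nu=0\ \text{ for all }\phi\in C^\infty(\T^d)\Big\}.
\]
This is the closed subspace of fields that do not move the mass $\nu$. Define
\[
\Kf(\nu)=\sum_k\|\sigma_k(\cdot,\nu)\|_G^2,\qquad
\Km(\nu)=\sum_k\min_{z\in\mathcal N_\nu}\|\sigma_k(\cdot,\nu)-z\|_G^2 .
\]
Both sums are finite by (A) and \eqref{deconv}. The upper and lower bounds both rest on the following form of the quadratic strong law for martingales.

\begin{lemma}\label{lem_qsl}
Let $E$ be a separable Hilbert space, and let $\Sigma(t)=(\Sigma_k(t))$ be a progressively measurable process in $\ell^2(E)$, bounded by a constant. Put
\[
\zeta_n=\sum_k\int_{I_n}\Sigma_k\,dw_k,\qquad P_n=\sum_{j<n}(j+1)\zeta_j .
\]
Let $q$ be a bounded nonnegative quadratic form on $E$, with bilinear form $q(\cdot,\cdot)$, and let
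\[
Q_N=\sum_{n<N}(n+1)\int_{I_n}\sum_kq(\Sigma_k(t))\,dt .
\]
Then, almost surely, $\sum_{n<N}q(P_n,\zeta_n)=o(\log N)$ and
\[
\sum_{n<N}(n+1)q(\zeta_n)=Q_N+O(1),\qquad \sum_{n<N}\frac{q(P_n)}{n(n+1)}=Q_N+o(\log N).
\]
Moreover, $Q_N=O(\log N)$, and $Q_N/\log N\to\kappa$ whenever $\sum_kq(\Sigma_k(t))\to\kappa$ as $t\to1$.
\end{lemma}

\begin{proof}
The assertions about $Q_N$ hold because $(n+1)\Delta_n=1/n$. The Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{bdg}
\E\|\zeta_n\|^4\le Cn^{-4},\qquad \E\max_{n\le N}\|P_n\|^4\le CN^2 .
\end{equation}
Hence $\sum_{n<N}(n+1)q(\zeta_n)-Q_N$ is a martingale whose increments have variances $O(n^{-2})$, and it converges. The variables $q(P_n,\zeta_n)$ are martingale differences with variances $O(1/n)$. So $\sum_nq(P_n,\zeta_n)/\log(n+1)$ converges, and Kronecker's lemma gives the first assertion.

By \eqref{bdg} and the Borel--Cantelli lemma along $N=2^i$, we have $\|P_N\|^2=o(N\log N)$. It remains to sum the identity
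\[
\frac{q(P_{n+1})}{n+1}-\frac{q(P_n)}{n}=-\frac{q(P_n)}{n(n+1)}+2q(P_n,\zeta_n)+(n+1)q(\zeta_n). \qedhere
\]
\end{proof}

In the next lemma the flow follows a moving diffeomorphism which at all times carries $\mu_0$ to $\nu$. The part of the noise that only rearranges particles within $\nu$ then costs nothing.

\begin{lemma}\label{lem_upper}
Let $\Phi\in\D$ and $\nu=\mu_0\circ\Phi^{-1}$. Let $z_k\in\mathcal N_\nu$ be smooth fields, all but finitely many equal to zero. There is an admissible control such that, almost surely, $\mu_1=\nu$, $\alpha\in L^p(0,1)$ for all $p<2$, and
\begin{equation}\label{upper}
\lim_{t\uparrow1}\frac1{\log\frac1{1-t}}\int_0^t\alpha_r^2dr=\sum_k\|\sigma_k(\cdot,\nu)-z_k\|_G^2 .
\end{equation}
If all $z_k$ vanish, then $X_1=\Phi$ almost surely.
\end{lemma}

\begin{proof}
Put $m=m_0+20(d+2)$ and $\bar m=8(m+2)+m_0$. Let $S_n$ be the Fourier projection onto the frequencies with $\langle\xi\rangle^{20(d+2)}\le n$. Then
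\begin{equation}\label{cut}
\|(I-S_n)g\|_{m_0}\le n^{-1}\|g\|_m,\qquad |S_ng|_{j+2}\le Cn^{1/20}\|g\|_j .
\end{equation}

\emph{Step 1. The tracking rule.} Suppose that $\|X^a-\Phi\|_m\le a^{-1/2}$ for some large index $a$. In Steps 1--3 the constants $C$ are deterministic and do not depend on $a$ or $n$. Let $Y_t$, $t\in[t_a,1]$, solve the Stratonovich equation
\[
dY_t=\sum_kz_k(Y_t)\circ dw_k(t),\qquad Y_{t_a}=\Phi .
\]
The flow of any linear combination of the $z_k$ preserves $\nu$. By the Wong--Zakai approximation, so does the flow of this equation. Hence $\mu_0\circ Y_t^{-1}=\nu$ for all $t$.

Write $Y^n=Y_{t_n}$ and $D_n=X^n-Y^n$. On $I_n$, $n\ge a$, apply the control $\alpha^n[v_n]$ with the time-independent field
\[
v_n=-\frac1{n+1}(S_nD_n)\circ(Y^n)^{-1}.
\]
We monitor the conditions
\begin{gather}
\|D_n\|_m\le1,\qquad \|D_n\|_{m_0}\le n^{-2/5},\label{C1}\\
\|Z_t-X^n\|_m<n^{-2/5},\qquad |Y_t\circ\Phi^{-1}-\id|_{\bar m}<1/2,\qquad t\in I_n.\label{C2}
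\end{gather}
Condition \eqref{C1} holds for $n=a$. The tracking is abandoned at the first time $t_{n+1}$ at which \eqref{C2} has failed on $I_n$, or \eqref{C1} fails for $n+1$.

\emph{Step 2. The recursion.} Suppose that the tracking is running at $t_n$. By \eqref{cut},
\[
|v_n|_{m+2}\le Cn^{-19/20},\qquad |v_n|_{m_0+1}\le Cn^{-27/20},\qquad |v_n|_{\bar m}\le Cn^{C}.
\]
The factor $2^{n/2}$ in \eqref{imit} dominates any power of $n$. So \eqref{imit}, \eqref{tame} and \eqref{euler} give, for large $a$,
\begin{equation}\label{Psi}
\sup_{t\in I_n}|\Psi_t^{\pm1}-\id|_{m+2}\le Cn^{-19/20},\qquad |\Psi_{t_{n+1}}-\id-v_n|_m\le Cn^{-19/10}.
\end{equation}

Define $\Sigma_k(t)=\tilde\sigma_{k,t}(Z_t)-z_k(Y_t)$ from time $t_a$ until the first moment at which \eqref{C2} fails or the tracking is abandoned. At all other times put $\Sigma(t)=0$. By \eqref{moser}, $\Sigma$ is bounded in $\ell^2(H^m)$ by a constant. Let $\zeta_n$ and $P_n$ be as in Lemma \ref{lem_qsl}, so that $P_n=0$ for $n\le a$.

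Suppose also that \eqref{C2} holds on $I_n$, and write $Z=Z_{t_{n+1}}$. Then
\[
D_{n+1}=D_n+\big[(Z-X^n)-(Y^{n+1}-Y^n)\big]+(\Psi_{t_{n+1}}-\id)\circ Z .
\]
In $H^m$, the bracket equals $\zeta_n+O(n^{-2})$, and the last term equals $v_n\circ Z+O(n^{-19/10})$. We have $\|Z-Y^n\|_m\le2$ and $\|Z-Y^n\|_{m_0}\le2n^{-2/5}$. So \eqref{moser} gives
\[
\|v_n\circ Z-v_n\circ Y^n\|_m\le Cn^{-27/20},\qquad \|v_n\circ Z-v_n\circ Y^n\|_{m_0}\le Cn^{-7/4}.
\]
Since $v_n\circ Y^n=-S_nD_n/(n+1)$, we obtain
\begin{equation}\label{rec}
\begin{gathered}
D_{n+1}=\Big(I-\frac{S_n}{n+1}\Big)D_n+\zeta_n+r_n,\\
\|r_n\|_m\le Cn^{-27/20},\qquad\|r_n\|_{m_0}\le Cn^{-7/4}.
\end{gathered}
\end{equation}

\emph{Step 3. For large $a$, the tracking is never abandoned with conditional probability at least $3/4$.} By \eqref{block}, the first inequality in \eqref{C2} fails during the tracking with probability at most $C\sum_{n\ge a}n^{-6/5}$. The probability that the second one ever fails tends to zero as $a\to\infty$, because $Y_t\circ\Phi^{-1}$ is a smooth flow run for a time at most $1/a$. By \eqref{bdg} on dyadic ranges of $n$, the inequalities
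\begin{equation}\label{Pb}
\|P_n\|_m\le n^{11/20},\qquad n\ge a,
\end{equation}
hold simultaneously with probability tending to one. These estimates hold conditionally on $\F_{t_a}$, uniformly in $X^a$. Outside the three exceptional events we prove \eqref{C1} by induction.

By \eqref{rec},
\[
(n+1)D_{n+1}=nD_n+(n+1)\zeta_n+(I-S_n)D_n+(n+1)r_n .
\]
If \eqref{C1} holds for all indices from $a$ to $n-1$, summation and \eqref{cut} give
\begin{equation}\label{low}
\|nD_n-P_n\|_{m_0}\le a^{1/2}+Cn^{1/4}.
\end{equation}
Together with \eqref{Pb}, this yields $\|nD_n\|_{m_0}\le n^{3/5}$ if $a$ is large.

For the higher norm, put $E_n=D_n-P_n/n$. By \eqref{rec},
\[
E_{n+1}=\Big(I-\frac{S_n}{n+1}\Big)E_n+\frac{(I-S_n)P_n}{n(n+1)}+r_n .
\]
The operator applied to $E_n$ has norm at most one in $H^m$. Hence $\|E_{n+1}\|_m\le\|E_n\|_m+Cn^{-27/20}$, and
\[
\|D_n\|_m\le a^{-1/2}+Ca^{-7/20}+a^{-9/20}\le1
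\]
if $a$ is large. This completes the induction.

\emph{Step 4. The energy.} Work on the event that the tracking is never abandoned. There \eqref{low} holds for all $n\ge a$. By \eqref{C1}, \eqref{C2} and \eqref{Psi}, both $Z_t$ and $X_t$ converge uniformly to $Y_1$ as $t\to1$. In particular $\mu_t\to\nu$, and
\[
\Sigma(t)\to\big((\sigma_k(\cdot,\nu)-z_k)\circ Y_1\big)_{k\ge1}
\]
uniformly on $\T^d$. Since $\Sigma$ is bounded in $\ell^2(H^m)$, the convergence also holds in $\ell^2(H^{m_0})$.

For $Y\in\D$ put $q_Y(g)=\|g\circ Y^{-1}\|_G^2$. The equality case of \eqref{cost} gives
\[
\int_{I_n}\alpha_t^2dt=\frac n{n+1}\,q_{Y^n}(S_nD_n).
\]
The forms $q_{Y^n}$ are uniformly bounded on $H^{m_0}$. By \eqref{cut} and \eqref{low}, $\|S_nD_n-P_n/n\|_{m_0}=O(n^{-3/4})$, which is square summable. Minkowski's inequality gives
\begin{equation}\label{mink}
\Big(\int_{t_a}^{t_N}\alpha_t^2dt\Big)^{1/2}=\Big(\sum_{a\le n<N}\frac{q_{Y^n}(P_n)}{n(n+1)}\Big)^{1/2}+O(1).
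\end{equation}

By \eqref{moser} and the embedding $H^m\subset C^{m_0+1}$, the map $Y\mapsto q_Y$ is continuous for the norm of quadratic forms on $H^m$. Apply Lemma \ref{lem_qsl} simultaneously to $\|\cdot\|_m^2$ and to $q_Y$ for all $Y$ in a countable dense subset of $\D$. The first application shows that replacing $q_{Y^n}$ by $q_Y$ changes the sum in \eqref{mink} by at most $(C\|q_{Y_1}-q_Y\|+o(1))\log N$. Letting $Y$ approach $Y_1$, we conclude that
\[
\frac1{\log N}\int_{t_a}^{t_N}\alpha_t^2dt\to\sum_kq_{Y_1}\big((\sigma_k(\cdot,\nu)-z_k)\circ Y_1\big)=\sum_k\|\sigma_k(\cdot,\nu)-z_k\|_G^2 .
\]

\emph{Step 5. Repeated attempts.} Fix $a_*\ge256$ such that Step 3 applies to all $a\ge a_*$. Wait with the zero control until \eqref{ready} holds with some $n\ge a_*$, and shoot at $\Phi$. If $\|X^{n+1}-\Phi\|_m\le n^{-3/4}$, start the tracking with $a=n+1$. If the shot misses or the tracking is abandoned, wait and try again. Steps 1--4 are applied for each deterministic $a$, on the event that a tracking starts at $t_a$.

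Given the past, each attempt leads to a tracking that is never abandoned with probability at least $9/16$. So almost surely there are finitely many failed attempts. They end before time $1$ and use finite energy. Since $\log N=\log\frac1{1-t_N}$, Step 4 proves \eqref{upper}.

By \eqref{upper} and H\"older's inequality, for $p<2$ the integral of $|\alpha|^p$ over $[1-2^{-i},1-2^{-i-1}]$ is $O(i^{p/2}2^{-i(1-p/2)})$. Thus $\alpha\in L^p(0,1)$, and in particular $\alpha$ is admissible. Finally $X_1=Y_1$, so $\mu_1=\nu$. If all $z_k$ vanish, then $Y_1=\Phi$.
\end{proof}

The lower bound is obtained by duality, with the martingale $P_n$ in the role of the adjoint process.

\begin{lemma}\label{lem_lower}
Let $U$ be an adapted process in $\R^l$ with
\[
dU_t=\beta(t)dt+\sum_k\Sigma_k(t)dw_k(t).
\]
Suppose that $\int_0^1|\beta(t)|dt<\infty$ almost surely, and that $\Sigma$ is adapted, bounded by a constant and continuous on $[0,1]$ with values in $\ell^2(\R^l)$. Put $\beta_n=\int_{I_n}\beta(t)dt$. Then, almost surely on $\{U_1=0\}$,
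\[
\limsup_{N\to\infty}\frac1{\log N}\sum_{n<N}n^2|\beta_n|^2\ge\sum_k|\Sigma_k(1)|^2 .
\]
\end{lemma}

\begin{proof}
Denote the left side by $\lambda$ and the right side by $\kappa$. We work on the event $\{U_1=0,\ \lambda<\kappa\}$ and use the notation of Lemma \ref{lem_qsl}. On this event $U^n:=U_{t_n}=-\sum_{j\ge n}(\beta_j+\zeta_j)$.

The Cauchy--Schwarz inequality gives $|\sum_{j\ge n}\beta_j|^2\le Cn^{-1/2}\sum_{j\ge n}j^{3/2}|\beta_j|^2$. Since $\lambda<\infty$, it follows that
\[
\sum_{n<N}\Big|\sum_{j\ge n}\beta_j\Big|^2\le C\sum_jj^2|\beta_j|^2\min\big(1,\sqrt{N/j}\big)=O(\log N).
\]
Also $\E|\sum_{j\ge n}\zeta_j|^2\le C/n$, so the series $\sum_n|\sum_{j\ge n}\zeta_j|^2\log^{-3/2}(n+1)$ converges almost surely. Therefore
\begin{equation}\label{Ub}
\sum_{n<N}|U^n|^2=O(\log^{3/2}N).
\end{equation}

Summation by parts gives
\[
P_N\cdot U^N=\sum_{n<N}\Big[(n+1)\zeta_n\cdot U^n+P_n\cdot\zeta_n+(n+1)|\zeta_n|^2+P_{n+1}\cdot\beta_n\Big].
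\]
The first term in the bracket has conditional mean zero and conditional variance at most $C|U^n|^2$. By \eqref{Ub}, $\sum_n|U^n|^2\log^{-2}(n+1)<\infty$. The convergence theorem for local martingales and Kronecker's lemma show that these terms sum to $o(\log N)$.

By Lemma \ref{lem_qsl}, the second and third terms sum to $(\kappa+o(1))\log N$. By the same lemma and the Cauchy--Schwarz inequality, the sum of the last terms is at most $(\sqrt{\kappa\lambda}+o(1))\log N$ in absolute value. Hence $P_N\cdot U^N\ge c\log N$ for large $N$, with a random $c>0$. It follows that $\sum_{n<N}P_n\cdot U^n/n$ grows at least like $\log^2N$. But by Lemma \ref{lem_qsl}, \eqref{Ub} and the Cauchy--Schwarz inequality, this sum is $O(\log^{5/4}N)$. So the event has probability zero.
\end{proof}

We can now determine the least value of the rate \eqref{rate}.

\begin{theorem}\label{thm_energy}
Assume {\rm(A)} and {\rm(G)}, and let $f$ be the actuator of Definition \ref{def_act}. Let $\mu_0$ be a probability measure on $\T^d$, let $\Phi\in\D$ be deterministic, and put $\nu=\mu_0\circ\Phi^{-1}$.
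\begin{itemize}
\item[\rm(i)] Every admissible control satisfies $\mathcal E(\alpha)\ge\Kf(\nu)$ almost surely on $\{X_1=\Phi\}$. There is an admissible control with $X_1=\Phi$ and $\mathcal E(\alpha)=\Kf(\nu)$ almost surely.
\item[\rm(ii)] Every admissible control satisfies $\mathcal E(\alpha)\ge\Km(\nu)$ almost surely on $\{\mu_1=\nu\}$. If $\nu$ has a smooth positive density or finite support, then for every $\varepsilon>0$ there is an admissible control with $\mu_1=\nu$ and $\mathcal E(\alpha)\le\Km(\nu)+\varepsilon$ almost surely.
\end{itemize}
The controls in the two existence statements belong almost surely to $L^p(0,1)$ for every $p<2$.
\end{theorem}

\begin{proof}
The existence statement in (i) is Lemma \ref{lem_upper} with $z_k=0$. For (ii), by the same lemma it suffices to show that smooth fields are dense in $\mathcal N_\nu$. If $\nu$ has a smooth positive density $\varrho$ and $z\in\mathcal N_\nu$, the smooth fields $\varrho^{-1}S_n(\varrho z)$ belong to $\mathcal N_\nu$ and converge to $z$ in $H^s$. If $\nu$ has finite support, $\mathcal N_\nu$ is a closed subspace of finite codimension, so its intersection with any dense subspace of $\mathcal H$ is dense in it.

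For the lower bounds, consider a functional $\ell(v)=\int v\cdot d\mathfrak m$, where $\mathfrak m$ is a finite $\R^d$-valued measure. Put $g(y)=\int G(x-y)\mathfrak m(dx)$. Then $\ell(G*\psi)=\int\psi\cdot g\,dy$ and $\ell(f(t,\cdot))=g(\gamma(t))\cdot e(t)$. Since $L_1\equiv1$,
\begin{equation}\label{dual}
\int_{I_n}\ell(f(t,\cdot))^2dt=\frac{\Delta_n}d\|g\|_{L^2}^2=\Delta_n\|\ell\|_{\mathcal H^*}^2 .
\end{equation}

To prove the bound in (ii), choose smooth functions $\phi_1,\dots,\phi_l$ for which the functionals $\ell_j(v)=\int v\cdot\nabla\phi_j\,d\nu$ are orthonormal in $\mathcal H^*$. Let $\ell_{j,t}$ be the same functional with $\mu_t$ in place of $\nu$, and let $U_t$ have the components $\int\phi_j\,d(\mu_t-\nu)$. By It\^o's formula, $U$ satisfies the assumptions of Lemma \ref{lem_lower}. The components of $\beta(t)$ and $\Sigma_k(t)$ are
\begin{equation}\label{comp}
\alpha_t\,\ell_{j,t}(f(t,\cdot))+O(1)\qquad\text{and}\qquad \ell_{j,t}(\sigma_k(\cdot,\mu_t)).
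\end{equation}
On $\{\mu_1=\nu\}$ we have $U_1=0$ and $|\ell_{j,t}(v)-\ell_j(v)|\le o(1)|v|_{\Lip}$ as $t\to1$. Applying \eqref{dual} to the linear combinations of the $\ell_j$ with norm one, we get
\[
|\beta_n|\le(1+o(1))\Big(\Delta_n\int_{I_n}\alpha_t^2dt\Big)^{1/2}+C\Delta_n .
\]
Lemma \ref{lem_lower} now gives
\[
\mathcal E(\alpha)\ge\sum_k\sum_{j\le l}\ell_j(\sigma_k(\cdot,\nu))^2 .
\]
The common kernel of all functionals of this form is $\mathcal N_\nu$. Along a suitable sequence of orthonormal families, the right side therefore increases to $\Km(\nu)$.

For (i), use orthonormal functionals of the form $\ell_j(v)=\sum_ic_{ji}\cdot v(\Phi(u_i))$, with finitely many points $u_i$ and vectors $c_{ji}$. Let $U_t$ have the components $\sum_ic_{ji}\cdot(X(u_i,t)-\Phi(u_i))$. Then \eqref{comp} holds with $\ell_{j,t}(v)=\sum_ic_{ji}\cdot v(X(u_i,t))$, and the same argument applies on $\{X_1=\Phi\}$. The common kernel is now zero, so the limit is $\Kf(\nu)$.
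\end{proof}

\section{Other Controls in the Drift}\label{sec_other}

The divergence of the energy is caused by the noise and does not depend on our choice of actuator.

\begin{theorem}\label{thm_any}
Assume {\rm(A)}. Replace $\alpha_tf(t,X(u,t))$ in \eqref{sde} by $y_t(u)$, where $y$ is a progressively measurable process in $L^2(\mu_0;\R^d)$ with $\int_0^1\|y_t\|dt<\infty$ almost surely. If $\dv(\sigma_k(\cdot,\nu)\nu)\ne0$ for some $k$, then, almost surely on $\{\mu_1=\nu\}$,
\[
\limsup_{t\uparrow1}\frac1{\log\frac1{1-t}}\int_0^t\|y_r\|^2dr>0 .
\]
\end{theorem}

\begin{proof}
Choose a smooth $\phi$ with $\int\sigma_k(\cdot,\nu)\cdot\nabla\phi\,d\nu\ne0$. The drift of $U_t=\int\phi\,d(\mu_t-\nu)$ is bounded by $C(1+\|y_t\|)$. Hence $n^2|\beta_n|^2\le C\int_{I_n}(1+\|y_t\|^2)dt$, and Lemma \ref{lem_lower} applies.
\end{proof}

So, under the condition of this theorem, the square integrable controls of \cite{DHHL} achieve $\mu_1=\nu$ with probability zero when they act on the drift alone. For actuators at rest the obstruction is much stronger. We say that the noise has \emph{infinite rank} at $\nu$ if the distributions $\dv(\sigma_k(\cdot,\nu)\nu)$, $k\ge1$, span an infinite-dimensional space.

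\begin{theorem}\label{thm_rest}
Assume {\rm(A)}, and let the noise have infinite rank at $\nu$. Replace $\alpha_tf(t,x)$ in \eqref{sde} by $\sum_{i=1}^l\alpha_t^if_i(x)$, where $f_i$ are vector fields of class $C^q$ for an integer $q\ge2$. If $p>2q/(2q-1)$, then every admissible control satisfies
\[
\Prob\Big(\mu_1=\nu,\ \int_0^1|\alpha_t|^pdt<\infty\Big)=0 .
\]
For smooth fields this holds for every $p>1$.
\end{theorem}

\begin{proof}
For a word $J=(i_1,\dots,i_j)$ let $F_J=(f_{i_1}\cdot\nabla)\cdots(f_{i_j}\cdot\nabla)$, and let $F_\emptyset$ be the identity. The equations $\int F_J\phi\,d\nu=0$, $|J|\le q-1$, define a subspace of finite codimension in $C^\infty(\T^d)$. By the rank assumption, it contains a function $\phi$ for which the numbers $c_k=\int\sigma_k(\cdot,\nu)\cdot\nabla\phi\,d\nu$ are not all zero.

Put $U_t^J=\int F_J\phi\,d\mu_t$ for $|J|\le q$. If $|J|\le q-1$, then $F_J\phi\in C^2$, and It\^o's formula gives
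\begin{equation}\label{words}
dU_t^J=\sum_i\alpha_t^iU_t^{(i,J)}dt+O(1)dt+dM_t^J .
\end{equation}
Here $M^J$ is a stochastic integral with a bounded integrand, so it is H\"older continuous of every order below $1/2$.

Let $\Omega'$ be the event in the statement, and put $\theta=1-1/p>1/(2q)$. On $\Omega'$ we have $\int_{1-h}^1|\alpha_t|dt=O(h^\theta)$, and $U_1^J=0$ for $|J|\le q-1$. Let $\omega_j(h)$ be the maximum of $|U_t^J|$ over $|J|=j$ and $t\in[1-h,1]$. Then $\omega_q=O(1)$, and by \eqref{words},
\[
\omega_j(h)=O\big(h^\theta\omega_{j+1}(h)+h^{(1-\theta)/2}\big),\qquad 1\le j\le q-1 .
\]
Thus $h^\theta\omega_1(h)=O(h^{q\theta}+h^{(1+\theta)/2})=o(\sqrt h)$. Equation \eqref{words} for the empty word now gives
\[
U_{1-h}^\emptyset+M_1^\emptyset-M_{1-h}^\emptyset=o(\sqrt h)\quad\text{almost surely on }\Omega'.
\]

Let $B=\sum_kc_kw_k$. On $\Omega'$, the quadratic variation of $M^\emptyset-B$ over $[1-h,1]$ is $o(h)$. By Lenglart's inequality, $h^{-1/2}(U_{1-h}^\emptyset+B_1-B_{1-h})$ tends to zero in probability on $\Omega'$. But $h^{-1/2}(B_1-B_{1-h})$ is a Gaussian variable with a fixed positive variance, independent of $\F_{1-h}$. Hence, for every $\delta>0$,
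\[
\Prob(\Omega')\le\limsup_{h\to0}\Prob\big(|U_{1-h}^\emptyset+B_1-B_{1-h}|\le\delta\sqrt h\big)\le C\delta . \qedhere
\]
\end{proof}

\section{Convolution Case}\label{sec_ex}

Let the sheet be $d$-dimensional, and take
\[
\sigma(x,\mu,r)=\varphi(x-r)\,\mathbf 1_{[0,1]^d}(r)\,I_d ,
\]
where $I_d$ is the identity matrix and $\varphi$ is the periodization of the Gaussian kernel $e^{-|x|^2}$ considered in \cite{DHHL}. The fields $\sigma_k$ are the convolutions of $\varphi$ with an orthonormal basis of $L^2(\T^d;\R^d)$. For any interaction drift $b$ satisfying (A), any $\mu_0$ and any deterministic target in $\D$, the least rate for steering the whole flow is
\[
\Kf=d^2\sum_{\xi\in\mathbb{Z}^d}\frac{|\hat\varphi(\xi)|^2}{|\hat G(\xi)|^2}.
\]

\begin{example}
Let $\nu$ be the Lebesgue measure, and let $\mu_0$ have a smooth positive density. By Remark \ref{rem_monge}, Theorem \ref{thm_energy} applies. The space $\mathcal N_\nu$ consists of the divergence-free fields. At each nonzero frequency only the longitudinal component of the noise has to be cancelled, so
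\[
\Km(\nu)=d\sum_{\xi\ne0}\frac{|\hat\varphi(\xi)|^2}{|\hat G(\xi)|^2}.
\]
Since $\hat\varphi$ does not vanish, the noise has infinite rank at $\nu$. One moving actuator makes the mass exactly uniform with a control in every $L^p$, $p<2$. By Theorem \ref{thm_rest}, no finite family of smooth actuators at rest does so with a control in $L^p$, $p>1$, even with positive probability.
\end{example}

\begin{example}
Let $\nu=\mu_0\circ\Phi^{-1}$ consist of heavy points $x_1,\dots,x_l$. Define the matrices
\[
\mathbf G_{ij}=\int_{\T^d}G(x_i-y)G(x_j-y)dy,\qquad \mathbf Q_{ij}=\int_{\T^d}\varphi(x_i-y)\varphi(x_j-y)dy .
\]
The first is invertible by (G). The space $\mathcal N_\nu$ consists of the fields that vanish at the points $x_i$. The least value of $\|\psi\|_{L^2}^2$ among scalar functions with $G*\psi(x_i)=c_i$ is $c\cdot\mathbf G^{-1}c$. Summing over the components and over $k$, we find
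\[
\Km(\nu)=d^2\operatorname{tr}(\mathbf G^{-1}\mathbf Q).
\]
For $l=1$ this recovers the logarithmic energy of the Brownian bridge, measured in the units of the actuator.
\end{example}

\begin{thebibliography}{99}

\bibitem{Dor03} A.A. Dorogovtsev. Stochastic flows with interaction and measure-valued processes. \emph{Int. J. Math. Math. Sci.}, 2003:3963--3977, 2003.

\bibitem{Dor23} A.A. Dorogovtsev. \emph{Measure-valued Processes and Stochastic Flows}. De Gruyter, 2023.

\bibitem{DHHL} A.A. Dorogovtsev, Y. Han, K. Hlyniana, and Y. Li. Maximum principle for optimal control of interacting particle system: stochastic flow model. arXiv preprint, 2024.

\bibitem{AC} A.A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 26:2503--2509, 2009.

\bibitem{CV} M. Caponigro and A. Vicari. Transport maps as flows of control-affine systems. arXiv:2404.12793.

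\bibitem{DMR} M. Duprez, M. Morancey, and F. Rossi. Approximate and exact controllability of the continuity equation with a localized vector field. arXiv:1710.09287.

\bibitem{Rag} M. Raginsky. Some remarks on controllability of the Liouville equation. arXiv:2404.14683.

\bibitem{AS} A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.

\bibitem{RZ} D. Ruiz-Balet and E. Zuazua. Control of neural transport for normalizing flows. arXiv:2307.07817.

\bibitem{AK} A. Agrachev and B. Kazandjian. Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.

\bibitem{JC} Y. Jiang and X. Chen. Algebraic vector fields on $S^2$ are $2$-generated. arXiv:2609.36256.

\bibitem{BP} K. Beauchard and E. Pozzoli. Small-time controllability of affine systems and quadratic Lie brackets. arXiv:2611.02293.

\bibitem{Peng} S. Peng. Backward stochastic differential equation and exact controllability of stochastic control systems. \emph{Progr. Natur. Sci.}, 4:274--284, 1994.

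\bibitem{Lu} Q. L\"u. Exact controllability for stochastic transport equations. \emph{SIAM J. Control Optim.}, 52:397--419, 2014.

\bibitem{LYZ} Q. L\"u, J. Yong, and X. Zhang. Representation of It\^o integrals by Lebesgue/Bochner integrals. \emph{J. Eur. Math. Soc.}, 14:1795--1823, 2012.

\bibitem{LW} Q. L\"u and Y. Wang. Controllability of stochastic evolution equations via samplewise deterministic controllability of random-coefficient evolution equations. arXiv:2611.35354.

\bibitem{Ber} C. Bertucci. Stochastic optimal transport and Hamilton--Jacobi--Bellman equations on the set of probability measures. arXiv preprint, 2023.

\bibitem{Ber2} C. Bertucci. Analysis on spaces of measures, Section 14. arXiv:2607.19939.

\bibitem{CZ} C. Castro and E. Zuazua. Unique continuation and control for the heat equation from an oscillating lower dimensional manifold. \emph{SIAM J. Control Optim.}, 43:1400--1434, 2005.

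\bibitem{CG} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.}, 126:2323--2366, 2016.

\bibitem{HP} F.A. Harang and N. Perkowski. $C^\infty$-regularization of ODEs perturbed by noise. \emph{Stoch. Dyn.}, 21:2140010, 2021.

\bibitem{Ham} R.S. Hamilton. The inverse function theorem of Nash and Moser. \emph{Bull. Amer. Math. Soc.}, 7:65--222, 1982.

\bibitem{Kun} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{Tay} M.E. Taylor. \emph{Partial Differential Equations III: Nonlinear Equations}. Springer, 1996.

\bibitem{CE} D. Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 329:199--202, 1999.

\bibitem{BMS} J.M. Ball, J.E. Marsden, and M. Slemrod. Controllability for distributed bilinear systems. \emph{SIAM J. Control Optim.}, 20:575--597, 1982.

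\end{thebibliography}

\end{document}
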